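\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}

\declaretheorem[numberwithin=section]{theorem}
\declaretheorem[sibling=theorem]{lemma}
\declaretheorem[sibling=theorem]{proposition}
\declaretheorem[sibling=theorem]{corollary}
\declaretheorem[sibling=theorem,style=definition]{definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Optimal Sets of ReLU Networks by Completing the Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Mishkin and Pilanci which describes all global minimizers of a two-layer ReLU network with weight decay. Earlier proofs find the solution set of a convex reformulation and then transfer it to the network through rescaling and merging arguments. We instead write the optimality gap of an arbitrary network as a sum of non-negative terms and read the optimal weights off the terms. The same identity shows that the reformulation is exact and that the optimal fit is unique, so neither fact has to be established first. The proof covers strictly convex losses and every width at which the reformulation is exact, with no assumption on the data.
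\end{abstract}

\section{Introduction}\label{sec:intro}

An optimal neural network is usually one of many. For the lasso, such non-uniqueness is easy to explain: all solutions have the same fit, and the residual determines which features they may use and with which signs \citep{tibshirani}. \citet[Theorem~4.1]{mp} proved that two-layer ReLU networks behave in the same way. Their proof joins an analysis of a constrained group lasso to several results relating that convex program to the network. We show that one calculation, made directly on the non-convex objective, is enough.

Fix data $Z\in\R^{n\times d}$ and a parameter $\lambda>0$. A \emph{neuron} is a pair $(u,a)\in\R^d\times\R$ of first- and second-layer weights, and a \emph{network} of width $m$ is a list $\theta=((u_j,a_j))_{j=1}^m$ of neurons. Its fit and training objective are
\begin{equation}\label{eq:train}
f_\theta=\sum_{j=1}^m a_j(Zu_j)_+,
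\qquad
F(\theta)=\ell(f_\theta)+\frac{\lambda}{2}\sum_{j=1}^m\big(\norm{u_j}^2+a_j^2\big).
\end{equation}
The loss $\ell:\R^n\to\R$ is differentiable and strictly convex; the main example is $\ell(z)=\frac12\norm{z-y}^2$. A network is \emph{optimal} if it minimizes $F$ among networks of its width.

The theorem says that a sufficiently wide network is optimal exactly when it has the optimal fit and its neurons lie on finitely many prescribed rays. Our contribution is its proof:
\begin{itemize}
\item We split the optimality gap into one term for the fit and one for each neuron, and complete the square in each neuron's term (Lemma~\ref{lem:gap}).
\item We obtain the optimal set as the equality case (Theorem~\ref{thm:main}). Each neuron is determined on its own, so we never compare two neurons or two optimal networks.
\item We recover in a few more lines a version without Lagrange multipliers and the exact width threshold (Corollaries~\ref{cor:explicit} and~\ref{cor:width}).
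\end{itemize}

Section~\ref{sec:convex} defines the objects in the theorem. Section~\ref{sec:gap} gives the identity, and Section~\ref{sec:opt} applies it and compares the result with earlier arguments. The proofs are in Appendices~\ref{app:gap} and~\ref{app:opt}. Appendix~\ref{app:loss} weakens the assumptions on the loss.

\subsection{Related Work}

\textbf{Convex Reformulations}:
\citet{pe} introduced the convex program of Section~\ref{sec:convex} and used duality to prove that it has the same value as the training problem. \citet[Theorem~1]{wlp} showed without duality that all optimal networks come from its solutions by permuting, splitting and merging neurons. Their proof rescales the neurons, aligns those which share a cone, and merges them. \citet{msp} give related merging results.

\textbf{Solution Sets}:
\citet{mp} showed that the solutions of the convex program form a polytope and deduced the theorem proved here. \citet[Theorem~1]{kmp} derived the polytope again from the dual optimum, and observed that averaging two solutions explains why each block has only one direction. Combining their result with that of \citet{wlp} is the simplest earlier route to the theorem that we know. For infinitely wide networks, \citet{dbc} show that the dual certificate saturates at no more than one point of each activation region, so that every optimal measure has finite support.

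\textbf{Optimality Certificates}:
Our ingredients are standard. The first half of Lemma~\ref{lem:gap} is the usual decomposition of a duality gap. Non-negativity of the neuron terms is the polar constraint found in \citet{bach} and \citet{ep}, and is a case of the global optimality condition of \citet{hv}. Completing the square is the Schur complement argument familiar from the semidefinite and factored forms of the nuclear norm \citep{rfp}. What we add is to apply it, one activation cone at a time, to the original weights, where its equality case gives the whole theorem.

\subsection{Notation}

The norm $\norm{\cdot}$ is Euclidean and $[k]=\{1,\dots,k\}$. Vector inequalities and $(z)_+=\max\{z,0\}$ are taken entrywise. The index $i$ refers to blocks of the convex program and $j$ to neurons. \citet{mp} write $(W_{1j},w_{2j})$ for our $(u_j,a_j)$.

\section{Convex Reformulations}\label{sec:convex}

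The theorem is stated in terms of a convex program, which we now define. Let $D_1,\dots,D_p$ be all the distinct matrices $\operatorname{diag}(\mathbf 1(Zu\ge0))$ with $u\in\R^d$. Each is used once with each sign: for $i\in[p]$, put $D_{i+p}=D_i$, $\xi_i=1$ and $\xi_{i+p}=-1$. For $i\in[2p]$, let
\[
X_i=\xi_iD_iZ,\qquad A_i=(2D_i-I)Z,\qquad \calK_i=\{u\in\R^d:A_iu\ge0\}.
\]
The closed convex cones $\calK_1,\dots,\calK_p$ cover $\R^d$, and $(Zu)_+=D_iZu$ on $\calK_i$. Say that a neuron $(u,a)$ has \emph{type} $i$ if $u\in\calK_i$ and $a=\xi_i|a|$. Every neuron has at least one type, and
\begin{equation}\label{eq:type}
a(Zu)_+=|a|X_iu\qquad\text{if $(u,a)$ has type $i$.}
\end{equation}

Writing $Xw=\sum_iX_iw_i$, the convex program is
\begin{equation}\label{eq:convex}
P^*=\min_{w\,:\,w_i\in\calK_i}P(w),
\qquad
P(w)=\ell(Xw)+\lambda\sum_{i=1}^{2p}\norm{w_i}.
\end{equation}
The theorem refers to solutions of \eqref{eq:convex}, so we assume that one exists. This is automatic when $\ell$ is bounded below, since $P$ is then continuous and coercive. Let $m^*$ be the smallest number of non-zero blocks in a solution, and let
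\[
\calS_\lambda=\{i\in[2p]: w_i\neq0\text{ for some solution $w$ of \eqref{eq:convex}}\}.
\]

A feasible $w$ defines a network $\theta(w)$ with one neuron $(\norm{w_i}^{-1/2}w_i,\ \xi_i\norm{w_i}^{1/2})$, of type $i$, for each non-zero block. Substituting into \eqref{eq:train} and using \eqref{eq:type} gives
\begin{equation}\label{eq:embed}
f_{\theta(w)}=Xw,\qquad F(\theta(w))=P(w).
\end{equation}
This is the only relation between the two problems that we start from.

\section{The Optimality Gap}\label{sec:gap}

Our aim in this section is an exact formula for $F(\theta)-P^*$. Fix one solution $\bar w$ of \eqref{eq:convex}, and define its fit, residual and block correlations by
\[
\hat y=X\bar w,\qquad r=-\nabla\ell(\hat y),\qquad c_i=X_i^\top r.
\]
For the squared loss, $r=y-\hat y$. Appendix~\ref{app:gap} contains the proofs.

\subsection{Choosing a Certificate}

\citet{mp} describe the optimal neurons using the vectors
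\begin{equation}\label{eq:kkt}
v_i=c_i+A_i^\top\rho_i,
\end{equation}
where $\rho$ is an optimal Lagrange multiplier for the cone constraints. (They take the multiplier of least norm, and their constraint matrix is $-A_i^\top$.) The KKT conditions defining $\rho$ include $\rho_i\ge0$ and the requirement that $v_i$ be a subgradient of $\lambda\norm{\cdot}$ at $\bar w_i$. We need only two consequences.

\begin{definition}[Certificate]\label{def:cert}
Vectors $v_1,\dots,v_{2p}\in\R^d$ form a \emph{certificate} if, for every $i$,
\[
\norm{v_i}\le\lambda
\qquad\text{and}\qquad
\ip{v_i-c_i,u}\ge0\quad\text{for all }u\in\calK_i.
\]
\end{definition}

The vectors \eqref{eq:kkt} form a certificate, because subgradients of $\lambda\norm{\cdot}$ have norm at most $\lambda$ and $\ip{\rho_i,A_iu}\ge0$ on $\calK_i$. This suffices for the original statement. One can also write down a certificate without appealing to the existence of multipliers, using the cone decomposition of \citet{moreau}.

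\begin{restatable}{proposition}{projCert}\label{prop:proj}
The Euclidean projections of the vectors $c_i$ onto the cones $\calK_i$ form a certificate.
\end{restatable}

From now on, $(v_i)$ is any certificate. It defines one ray of neurons for each block:
\[
N_i(\alpha)=\big((\alpha/\lambda)^{1/2}v_i,\ \xi_i(\alpha\lambda)^{1/2}\big)=\sqrt\alpha\,N_i(1),
\qquad\alpha\ge0.
\]

\subsection{Completing the Square}

Define the \emph{divergence} of a fit and the \emph{slack} of a neuron by
\[
B(z)=\ell(z)-\ell(\hat y)+\ip{r,z-\hat y},
\qquad
g(u,a)=\frac\lambda2\big(\norm u^2+a^2\big)-a\ip{r,(Zu)_+}.
\]
By strict convexity, $B(z)\ge0$ with equality only at $z=\hat y$. For the squared loss, $B(z)=\frac12\norm{z-\hat y}^2$. The slack is homogeneous: $g(tu,ta)=t^2g(u,a)$ for $t\ge0$.

\begin{restatable}{lemma}{gapLemma}\label{lem:gap}
Every network $\theta$, of any width, satisfies
\begin{equation}\label{eq:gap}
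F(\theta)-P^*=B(f_\theta)+\sum_j g(u_j,a_j),
\end{equation}
and every neuron $(u,a)$ of type $i$ satisfies
\begin{equation}\label{eq:square}
2\lambda\,g(u,a)=\big\|\lambda u-|a|v_i\big\|^2+a^2\big(\lambda^2-\norm{v_i}^2\big)+2\lambda|a|\ip{v_i-c_i,u}.
\end{equation}
In particular, $g\ge0$. If a non-zero neuron of type $i$ has zero slack, then it equals $N_i(\alpha)$ for some $\alpha>0$, and $\norm{v_i}=\lambda$.
\end{restatable}

Taking $\theta=\theta(w)$ for any solution $w$ of \eqref{eq:convex} gives $B(Xw)=0$. Thus $\hat y$ is the common fit of all solutions, and $r$ and $c_i$ do not depend on the choice of $\bar w$.

\section{Specialization to Optimal Networks}\label{sec:opt}

We now set the gap to zero. Appendix~\ref{app:opt} contains the proofs.

\textbf{Optimal Sets}:
\emph{Splitting} replaces a neuron $(u,a)$ by the neurons $\sqrt{\gamma_k}\,(u,a)$, where $\gamma_k\ge0$ and $\sum_k\gamma_k=1$. \emph{Merging} is the reverse operation. Two networks agree \emph{up to permutation and splitting} if, ignoring zero neurons, they are related by a sequence of splits, merges and permutations. These operations preserve both $f_\theta$ and $F(\theta)$.

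\begin{restatable}{theorem}{mainThm}\label{thm:main}
Let $m\ge m^*$. The minimum of $F$ over networks of width $m$ is $P^*$. Such a network $\theta$ is optimal if and only if
\begin{equation}\label{eq:cond}
f_\theta=\hat y\ \text{ and each non-zero neuron is $N_i(\alpha)$ for some $i\in\calS_\lambda$ and $\alpha>0$.}
\end{equation}
Equivalently, $\theta$ is optimal if and only if it agrees up to permutation and splitting with a member of
\[
\calO_\lambda=\Big\{\theta'=\big(N_i(\alpha_i)\big)_{i\in[2p]}\ :\ f_{\theta'}=\hat y,\ \ \alpha\ge0,\ \ \alpha_i=0\text{ for }i\notin\calS_\lambda\Big\}.
\]
\end{restatable}

With the certificate \eqref{eq:kkt}, the last assertion is Theorem~4.1 of \citet{mp}. Neurons on the boundary of a cone need no separate treatment, since \eqref{eq:square} holds for each of their types.

\textbf{Explicit Directions}:
The definition of $\calS_\lambda$ involves all solutions of the convex program. With the projection certificate it can be avoided, which gives a description in terms of the residual like that of \citet{kmp} for the convex program.

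\begin{restatable}{corollary}{explicitCor}\label{cor:explicit}
If each $v_i$ is the projection of $c_i$ onto $\calK_i$, then Theorem~\ref{thm:main} also holds with $\calE_\lambda=\{i:\norm{v_i}=\lambda\}$ in place of $\calS_\lambda$.
\end{restatable}

\textbf{Minimal Width}:
\citet{mp} assume that the width has reached a threshold, at most $n+1$, beyond which the convex and non-convex problems are equivalent. The following known facts \citep[see][]{wlp,kmp} confirm that our hypothesis covers every such width.

\begin{restatable}{corollary}{widthCor}\label{cor:width}
Some network of width $m$ attains the value $P^*$ if and only if $m\ge m^*$. Moreover, $m^*\le n$.
\end{restatable}

\textbf{Comparison of Proofs}:
Table~\ref{tab:compare} lists the steps of the original proof and what replaces them. The route through \citet{wlp} and \citet{kmp} also has two stages. One establishes the unique fit and the polytope of convex solutions. The other shows that optimal networks are balanced and aligned, and relates them to the polytope through maps in both directions. Here the convex solution set is never computed, and balance and alignment are consequences of the formula for the neurons.

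\begin{table}[ht]
\centering\small
\caption{Steps in the proof of the theorem. Numbered results in the middle column are those of \citet{mp}. Nothing in that column is used here.}
\label{tab:compare}
\medskip
\begin{tabular}{lll}
\toprule
\textbf{Fact}&\textbf{Original proof}&\textbf{This proof}\\
\midrule
The reformulation is exact&\citet{pe}&\eqref{eq:embed} and $B,g\ge0$\\
The optimal fit is unique&Lemma A.1&$B=0$\\
Each block has one direction&Proposition 3.1&first term of \eqref{eq:square}\\
Neurons of one type are collinear&\citet{msp}&first term of \eqref{eq:square}\\
The two layers are balanced&Lemma B.1&first two terms of \eqref{eq:square}\\
All listed networks are optimal&Proposition 3.1, converse part&homogeneity of $g$\\
There are no other symmetries&Lemma B.2&read from \eqref{eq:cond}\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

The optimal set of a two-layer ReLU network is the equality case of an elementary inequality, proved with one derivative and one completed square. Because the underlying identity is exact, it also applies away from the optimum. If $F(\theta)\le P^*+\epsilon$ and neuron $j$ has type $i(j)$, then Lemma~\ref{lem:gap} gives
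\[
B(f_\theta)+\frac1{2\lambda}\sum_j\big\|\lambda u_j-|a_j|v_{i(j)}\big\|^2\le\epsilon,
\]
whatever the width. We have treated only the global optimal set. The separate results of \citet{mp} on stationary points, pruning and solution paths are outside the scope of this paper.

\appendix

\section{The Optimality Gap: Proofs}\label{app:gap}

\projCert*
\begin{proof}
The projection $v_i\in\calK_i$ satisfies $\ip{v_i-c_i,u-v_i}\ge0$ for all $u\in\calK_i$. Taking $u=0$ and $u=2v_i$ gives $\ip{v_i-c_i,v_i}=0$, and hence $\ip{v_i-c_i,u}\ge0$ on $\calK_i$.

For $t>0$, adding $tv_i$ to block $i$ of $\bar w$ preserves feasibility and raises the penalty by at most $t\lambda\norm{v_i}$. Since $\bar w$ is a solution,
\[
0\le\ell(\hat y+tX_iv_i)-\ell(\hat y)+t\lambda\norm{v_i}.
\]
Dividing by $t$ and letting $t\downarrow0$ gives $\norm{v_i}^2=\ip{c_i,v_i}\le\lambda\norm{v_i}$.
\end{proof}

\gapLemma*
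\begin{proof}
The point $t\bar w$ is feasible for all $t>0$, so $t\mapsto P(t\bar w)$ has zero derivative at $t=1$. That is,
\begin{equation}\label{eq:scale}
\lambda\sum_i\norm{\bar w_i}=\ip{r,\hat y}.
\end{equation}
Hence $P^*=\ell(\hat y)+\ip{r,\hat y}$, and the definitions give
\[
B(f_\theta)=\ell(f_\theta)+\ip{r,f_\theta}-P^*,
\qquad
\sum_jg(u_j,a_j)=F(\theta)-\ell(f_\theta)-\ip{r,f_\theta}.
\]
Adding these proves \eqref{eq:gap}. By \eqref{eq:type}, both sides of \eqref{eq:square} expand to
\[
\lambda^2\norm u^2+\lambda^2a^2-2\lambda|a|\ip{c_i,u}.
\]

The three terms on the right of \eqref{eq:square} are non-negative by Definition~\ref{def:cert}. Every neuron has a type, so $g\ge0$. If a non-zero neuron of type $i$ has zero slack, the first term gives $u=|a|v_i/\lambda$. Therefore $a\ne0$ and $(u,a)=N_i(a^2/\lambda)$, and the second term gives $\norm{v_i}=\lambda$.
\end{proof}

\section{Optimal Networks: Proofs}\label{app:opt}

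\mainThm*
\begin{proof}
By Lemma~\ref{lem:gap}, every network has $F(\theta)\ge P^*$, with equality if and only if $f_\theta=\hat y$ and all its neurons have zero slack. If $w$ solves \eqref{eq:convex} with $m^*$ non-zero blocks, then $\theta(w)$, padded with zero neurons, attains $P^*$ at width $m$ by \eqref{eq:embed}. So the minimum is $P^*$. We now show, for networks of any width, that $F(\theta)=P^*$ is equivalent to \eqref{eq:cond}.

\textbf{Sufficiency}:
Let $i\in\calS_\lambda$ and take a solution $w$ with $w_i\ne0$. Since $F(\theta(w))=P^*$, the neuron coming from $w_i$ has zero slack. By the lemma it is a non-zero point of the ray $N_i$, so by homogeneity the whole ray has zero slack. Thus \eqref{eq:cond} implies $F(\theta)=P^*$.

\textbf{Necessity}:
Suppose $F(\theta)=P^*$, so that $f_\theta=\hat y$. Discard the zero neurons and choose a type $i(j)$ for each remaining one. By the lemma, $(u_j,a_j)=N_{i(j)}(\beta_j)$ with $\beta_j>0$ and $\norm{v_{i(j)}}=\lambda$. It remains to check that $i(j)\in\calS_\lambda$. Put
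\[
\alpha_i=\sum_{j\,:\,i(j)=i}\beta_j,
\qquad
w_i=\alpha_iv_i=\sum_{j\,:\,i(j)=i}|a_j|u_j\in\calK_i.
\]
Then $Xw=f_\theta$ by \eqref{eq:type}, and the penalties in $P(w)$ and $F(\theta)$ both equal $\lambda^2\sum_j\beta_j$. So $w$ solves \eqref{eq:convex}. Since $w_{i(j)}\ne0$, we have $i(j)\in\calS_\lambda$.

\textbf{Symmetries}:
In the last paragraph, merging the neurons with $i(j)=i$ produces $N_i(\alpha_i)$. So an optimal network agrees with a member of $\calO_\lambda$ up to permutation and splitting. Conversely, members of $\calO_\lambda$ satisfy \eqref{eq:cond} and so have value $P^*$, which the symmetries preserve.
\end{proof}

\explicitCor*
\begin{proof}
The lemma, applied to the neuron in the sufficiency step, shows that $\calS_\lambda\subseteq\calE_\lambda$. So the condition remains necessary. If $i\in\calE_\lambda$, then $N_i(\alpha)$ has type $i$ because $v_i\in\calK_i$. All three terms of \eqref{eq:square} vanish for this neuron, the last because $\ip{v_i-c_i,v_i}=0$. So the condition remains sufficient by \eqref{eq:gap}. The step on symmetries is unchanged.
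\end{proof}

\widthCor*
\begin{proof}
We have seen that $P^*$ is attained when $m\ge m^*$. If a network of width $m$ attains $P^*$, the necessity step produces a solution of \eqref{eq:convex} with at most $m$ non-zero blocks, so $m\ge m^*$.

By Carath\'eodory's theorem for cones, a non-negative combination of vectors in $\R^n$ is a non-negative combination of at most $n$ of them. The outputs $q_j=a_j(Zu_j)_+$ of the neurons of $\theta(\bar w)$ sum to $\hat y$, so $\hat y=\sum_jt_jq_j$ for some $t\ge0$ with at most $n$ non-zero entries. Multiplying neuron $j$ by $\sqrt{t_j}$ gives a network with fit $\hat y$, zero slacks, and at most $n$ non-zero neurons. It attains $P^*$ by \eqref{eq:gap}, so $m^*\le n$.
\end{proof}

\section{Extension to Non-Smooth Losses}\label{app:loss}

Suppose only that $\ell:\R^n\to\R$ is convex and that \eqref{eq:convex} has a solution $\bar w$, with fit $\hat y$. We use two rules of subdifferential calculus \citep[Theorems~23.8 and~23.9]{rockafellar}. Subdifferentials of proper convex functions add when the relative interiors of their domains have a common point, and $\partial(\ell\circ X)(w)=X^\top\partial\ell(Xw)$ for finite convex $\ell$.

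Apply these at $\bar w$ to the sum of $P$ and the indicator function of the feasible set. They give $r\in-\partial\ell(\hat y)$ and subgradients $v_i$ of $\lambda\norm{\cdot}$ at $\bar w_i$ such that, with $c_i=X_i^\top r$,
\[
\ip{v_i-c_i,u-\bar w_i}\ge0\qquad\text{for all }u\in\calK_i.
\]
Taking $u=0$ and $u=2\bar w_i$ shows that $\ip{c_i,\bar w_i}=\ip{v_i,\bar w_i}=\lambda\norm{\bar w_i}$. Hence $(v_i)$ is a certificate, and summing over $i$ gives \eqref{eq:scale}. The subgradient inequality gives $B\ge0$.

Differentiability played no other role in Lemma~\ref{lem:gap} or Theorem~\ref{thm:main}. With this $r$, both therefore hold as stated for every strictly convex $\ell$. Strict convexity was used only to pass from $B(f_\theta)=0$ to $f_\theta=\hat y$. For a general convex loss, the theorem holds with the condition on the fit replaced by $B(f_\theta)=0$, both in \eqref{eq:cond} and in $\calO_\lambda$.

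\end{document}
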